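# A Decentralized Approach to Achieving the Almost Global Asymptotic Stability of Ultimately Bounded Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a nonlinear network on a manifold can be almost globally asymptotically stabilized by smooth, time-invariant controllers that each measure only their own output and exchange no messages. The plant is assumed to be ultimately bounded under compact convex input constraints, which is automatic on a compact manifold. Suppose that every group of controllers can, from any state, either steer the plant close to the target or disturb an output outside the group. We show that every decentralized local stabilizer then extends to an almost global one, using two additional states per controller. The condition is also necessary if every plant state is to lie in the basin of some decentralized stabilizer started at rest. The interconnection may contain cycles, and no small gain, hyperbolicity, or gradient-like structure is assumed. The existence proof is probabilistic, but the controller is a deterministic differential equation. As an application, we almost globally synchronize kinematic agents on any compact connected Lie group over any rooted directed sensing graph.

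## I. Introduction

This paper concerns plants operated by $N$ separate control stations,

$$\dot x=f(x,u_1,\dots,u_N),\qquad y_i=h_i(x),\quad i=1,\dots,N. \tag{1}$$

Station $i$ measures the vector $y_i$ and chooses $u_i\in U_i$, where $U_i\subset\mathbb R^{m_i}$ is a compact convex neighborhood of zero. The state space $X$ is a smooth connected manifold without boundary. The maps $f$ and $h_i$ are smooth, and the target $0_X$ satisfies $f(0_X,0)=0$ and $h_i(0_X)=0$.

Topology often rules out global stabilization by smooth feedback [2], so geometric control aims at almost global stability. One would like to obtain this property for a large system by designing its parts separately. Welde, Kvalheim, and Kumar [1] showed that it passes from subsystems to their cascade when trajectories are bounded and the unforced subsystems are gradient-like with hyperbolic equilibria. We take up the design question behind that theorem: *which interconnections, triangular or not, can be made almost globally asymptotically stable by separate smooth controllers?*

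For ultimately bounded plants, we show that a local solution and one open-loop condition suffice. For one station, the condition consists of controllability to the target and zero-state detectability.

### A. Prior Work on Almost Global and Decentralized Stabilization

The cascade theorem of [1] and almost global input to state stability [3], [4] certify closed loops that have already been designed. Small gain theorems [5] allow cycles, but they assume input to state stable subsystems and restrict the coupling.

General existence theorems for nonlinear plants have mostly concerned a single station. With full state measurement, asymptotic controllability yields discontinuous global stabilizers [6] and almost global stabilizers [7]. With output measurement, there are conditions for regulation by abstract controllers [8], semiglobal separation principles under uniform observability [9], and semiglobal sampled or hybrid designs under weaker observability [10], [11]. Hybrid supervisors can unite a local output feedback with a given global one [12].

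For several stations, the closest results are linear. Wang and Davison [13] characterized decentralized stabilizability by fixed modes, which can be tested over subsets of the stations [14]. The use of the plant itself to pass signals between stations is developed in [15], [16], and our condition is a nonlinear version of that idea. We know of no earlier almost global existence theorem for general plants of the form (1).

Our controller searches until its measurements become quiet. This principle appears in Ashby's ultrastable systems [17], in universal adaptive control [18], and in trial-and-error learning for games [19]. Relatedly, chaos can deliver a state to a local stabilizer [20], and injected noise can overcome topological obstructions [21]. The difficulty here is that a smooth, deterministic controller must return to an equilibrium. In doing so it forgets its progress, and it may repeat the same failed search forever.

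### B. Motivating Example

Let $G$ be a compact connected matrix Lie group of positive dimension, such as $SO(3)$, with Lie algebra $\mathfrak g$. Consider $N\ge2$ agents

$$\dot g_i=g_iu_i,\qquad y_i=\big(g_i^{-1}g_j-I\big)_{j\in\mathcal N_i}, \tag{2}$$

where $u_i$ lies in a closed ball about zero in $\mathfrak g$, and $\mathcal N_i$ is the set of agents that agent $i$ senses. Sensing need not be mutual. The goal is $g_1=\dots=g_N$.

The natural local law can fail globally. On the circle with a directed ring, it reads $\dot\theta_i=\sin(\theta_{i+1}-\theta_i)$. At the twisted state $\theta_{i+1}-\theta_i=2\pi/N$, its linearization is $-\cos(2\pi/N)$ times the graph Laplacian. That state therefore attracts an open set when $N\ge5$. Attracting rotations also obstruct consensus on spheres over directed graphs [22]. Known remedies use undirected graphs [23], communicated auxiliary variables [24], or random gossip [25]. A ring is not a cascade, so [1] does not apply.

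Sec. II gives the controller and the main results, and Sec. III explains how to check their hypotheses. Sec. IV settles this example for every sensing graph. Secs. V and VI discuss limitations and conclude.

## II. Almost Global Decentralized Stabilization

An *input* is a measurable function with values in $U_1\times\dots\times U_N$. For $J\subseteq\{1,\dots,N\}$, a *$J$-input* is an input with $u_j\equiv0$ for all $j\notin J$.

**Definition 1.** A *decentralized controller* of orders $q_1,\dots,q_N\ge0$ is a collection of smooth systems

$$\dot\xi_i=a_i(\xi_i,y_i),\qquad u_i=b_i(\xi_i,y_i)\in U_i,\qquad \xi_i\in\mathbb R^{q_i}, \tag{3}$$

with $a_i(0,0)=0$ and $b_i(0,0)=0$. It is a *local stabilizer* if the origin $(0_X,0)$ of the closed loop is asymptotically stable. It is an *almost global stabilizer* if, in addition, the basin of the origin is residual and has full measure in $X\times\mathbb R^{q_1+\dots+q_N}$.

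**Definition 2.** We name three properties of the plant (1).

- **(B)** *Ultimate boundedness.* All trajectories exist for all $t\ge0$. There is a compact $K\subseteq X$ such that, for each compact $C\subseteq X$, all trajectories from $C$ under all inputs lie in $K$ after a time depending only on $C$.
- **(L)** *Local stabilizability.* A local stabilizer exists.
- **(S)** *Signal or steer.* For each $J\subseteq\{1,\dots,N\}$, each $x_0\in X$, and each neighborhood $O$ of $0_X$, there are a $J$-input and a time $\tau\ge0$ such that the trajectory from $x_0$ satisfies
$$x(\tau)\in O\qquad\text{or}\qquad y_j(\tau)\ne0\ \text{ for some }j\notin J.$$

**Remark 1.** When $J$ contains every station, (S) says that each state can be steered arbitrarily close to $0_X$. When $J=\varnothing$, it says that a trajectory with zero input and zero output comes arbitrarily close to $0_X$, a weak form of zero-state detectability. For $N=1$ these are the only cases.

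We now describe the controller. Take a local stabilizer (3). Cutting it off outside a small neighborhood of zero, we may assume that $a_i(\xi_i,y_i)=-\xi_i$ whenever $|\xi_i|\ge1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. For each $\varepsilon\in(0,\frac14)$, fix

- a smooth $\beta:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to one on $[\varepsilon,1-\varepsilon]$;
- finite $\varepsilon$-dense sets $F_i\subset U_i$, which define alphabets $A_i=\{0\}\cup(\{1\}\times F_i)\subset\mathbb R\times\mathbb R^{m_i}$.

A *table* $\omega$ assigns an entry $\omega_{i,k}\in A_i$ to each station $i$ and each $k\in\mathbb Z$. Probabilities refer to independent, uniformly distributed entries. Given a table and $\gamma\in(0,1]$, station $i$ uses

$$
\begin{aligned}
u_i&=(1-\lambda_i)\,b_i(\xi_i,y_i)+w_i, &&\text{(4a)}\\
\dot\xi_i&=(1-\lambda_i)\,a_i(\xi_i,y_i)-\lambda_i\xi_i, &&\text{(4b)}\\
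\dot p_i&=-\varepsilon p_i+\varepsilon^{-1}\sigma_i, &&\text{(4c)}\\
\dot z_i&=\varepsilon^{-1}\chi(p_i)-\gamma\big(1-\chi(p_i)\big)\tanh z_i, &&\text{(4d)}
\end{aligned}
$$

where $\sigma_i=\tanh(|y_i|^2+|\xi_i|^2)$ and

$$e_i:=(\lambda_i,w_i)=\chi(p_i-1)\sum_{k\in\mathbb Z}\beta(z_i-k)\,\omega_{i,k}. \tag{5}$$

The vector $e_i$ lies in $E_i=\{(\lambda,\lambda v):\lambda\in[0,1],\ v\in U_i\}$, so $u_i\in U_i$ by convexity. For each table, (4)–(5) is thus a decentralized controller of orders $q_i+2$.

The scalar $p_i$ is an alarm, and $z_i$ is a pointer into the table. While the alarm is high, the pointer advances and nonzero entries override the local stabilizer. While it is low, the local stabilizer acts alone and the pointer slowly returns to zero.

### A. Main Results

**Theorem 1** (Extension of a Local Stabilizer). *Suppose that (1) satisfies (B) and (S), and let (3) be a local stabilizer, cut off as above. For every sufficiently small $\varepsilon>0$ there is $\gamma_0>0$ such that, for each $\gamma\in(0,\gamma_0]$, the closed loop (1), (4), (5) has the following properties.*

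1. *For every table, the origin is asymptotically stable and $e=0$ near it. The origin is locally exponentially stable if this is true under (3).*
2. *Each initial state lies in the basin of the origin with probability one.*
3. *For almost every table, the controller is an almost global stabilizer.*
4. *There is $\nu>0$ such that the following holds for almost every table and every compact set $C$ of initial states. Outside a subset of $C$ of Riemannian volume $O(\exp(-\nu t))$, trajectories converge to the origin and have $e\equiv0$ from time $t$ onward.*

*Proof.* We call (1), (4a), (4b) the *extended plant*, regarding $s=(x,\xi)$ as its state and $e\in\prod_iE_i$ as a free input. Setting $e=0$ gives the *local loop* (1), (3). Since $\dot\xi_i=-\xi_i$ for $|\xi_i|\ge1$, property (B) makes both the extended plant and the closed loop forward complete.

On a finite time interval, write $\|e\|=\sum_i\int|e_i|\,dt$. By Grönwall's inequality, the trajectory of the extended plant on that interval depends continuously on the initial state and on $e$ in this norm. The same holds with (4c) appended.

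Choose a compact neighborhood $Q$ of the origin inside the basin of the local loop, and put

$$\hat K=K\times\{\xi:|\xi_i|\le1\text{ for all }i\}.$$

A *plan for $J$* is a continuous $J$-input $v$ on a compact interval $[0,\tau]$. It determines the extended input $e^v$ with $e^v_i=(1,v_i)$ for $i\in J$ and $e^v_j=0$ for $j\notin J$. The argument has six steps.

**Step 1.** *There are finitely many plans, of durations at most some $T_0\ge1$, and constants $\delta,\eta,T_1>0$, all independent of $\varepsilon$ and $\gamma$, with the following properties.*

*(i) For each $J$ and $s\in\hat K$, one of these plans $v$ is a plan for $J$ such that, whenever $\|e-e^v\|\le\eta$, the trajectory from $s$ ends in $Q$ or has $\int\sigma_j\,dt\ge\delta$ for some $j\notin J$.*

*(ii) If $s(0)\in Q$ and $\|e\|\le\eta$ on $[0,T_1]$, then $s(T_1)\in Q$.*

*Proof.* Choose $\tau_1\ge1$ and a neighborhood $O'$ of $0_X$ such that

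$$O'\times\{\xi:|\xi_i|\le\exp(-\tau_1)\text{ for all }i\}\subset\operatorname{int}Q.$$

Let $O$ be a neighborhood of $0_X$ that the zero-input flow of (1) carries into $O'$ at time $\tau_1$.

Fix $J$ and $s=(x_0,\xi)\in\hat K$. Take the $J$-input $u$ on $[0,\tau]$ provided by (S), and extend it by zero to $[0,\tau+\tau_1]$. Run the extended plant with $e_i=(1,u_i)$ for $i\in J$ and $e_j=0$ for $j\notin J$.

Suppose that $\sigma_j\equiv0$ for all $j\notin J$. Those stations then have $y_j\equiv0$ and $\xi_j\equiv0$, so they apply zero input. Hence $x$ follows the trajectory in (S), which forces $x(\tau)\in O$. Since $\dot\xi_i=-\xi_i$ for $i\in J$, the final state lies in $\operatorname{int}Q$.

Thus either the final state lies in $\operatorname{int}Q$, or $\int\sigma_j\,dt>\delta'$ for some $j\notin J$ and $\delta'>0$. Both conditions are open in the initial state and the input. Because each $U_i$ is convex, we can approximate $u$ in $L^1$ by a plan, and that plan works with a positive tolerance on a neighborhood of $s$. Compactness of $\hat K$ and finiteness of the number of sets $J$ give (i).

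For (ii), the local loop attracts $Q$ uniformly, so at some time $T_1>0$ it carries $Q$ into $\operatorname{int}Q$. Decrease $\eta$ and use continuity and compactness. ▼

Let $\mu$ be a common modulus of continuity of the plans, and let $R$ bound $|e_i|$ on every $E_i$. From now on, $\varepsilon$ is small enough that

$$
\exp\big(-\varepsilon(N+1)T_0\big)\ge\tfrac34,\qquad 7\varepsilon\le\delta, \tag{6}
$$

$$
4R\varepsilon(T_0+2)+T_0\big(\varepsilon+\mu(\varepsilon)\big)\le\eta/N. \tag{7}
$$

Put $P=[-1,1+\varepsilon^{-2}]^N$.

**Step 2.** *Claim 1 holds. Moreover, there are an open neighborhood $W$ of the origin in $(s,p)$-space and a time $T_2$, independent of $\gamma$ and of the table, with the following properties.*

*(i) A closed-loop trajectory for which $(s,p)$ visits $W$ has $e\equiv0$ thereafter and converges to the origin.*

*(ii) If $(s,p)\in Q\times P$ at the start of an interval of length $T_2$ on which $\|e\|\le\eta$, then $(s,p)$ visits $W$ during that interval.*

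*Proof.* With $e=0$, the $(s,p)$-system is a cascade in which the local loop drives a stable linear filter. Its origin is asymptotically stable, and its basin contains $Q\times\mathbb R^N$. Let $W$ be an open neighborhood of the origin from which its trajectories converge and keep every $p_i<1$.

Where all $p_i<1$, the closed loop is the product of this cascade with $\dot z_i=-\gamma\tanh z_i$. This proves (i) and asymptotic stability. Linearizing gives the assertion about exponential stability.

The cascade attracts the compact set $Q\times P$ uniformly. Hence there are a positive integer multiple $T'$ of $T_1$ and $\theta>0$ such that every input with $\|e\|\le\theta$ on $[0,T']$ carries $Q\times P$ into $W$. Choose an integer $M\ge\eta/\theta$ and set $T_2=MT'$.

Split the interval in (ii) into $M$ blocks of length $T'$. Each block starts in $Q\times P$, by Step 1(ii) and the forward invariance of $P$ under (4c). On at least one block $\|e\|\le\theta$, and that block ends in $W$. ▼

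Define

$$T=(N+1)T_0+T_2,\qquad \ell=\lceil T/\varepsilon\rceil,\qquad c=\prod_i|A_i|^{-\ell},\qquad \gamma_0=\frac{c}{2NT}. \tag{8}$$

None of these constants depends on $\gamma$. Fix $\gamma\in(0,\gamma_0]$ and an initial state of the closed loop.

By (B), (4b), and (4c), there is $t_0$ such that $(s,p)\in\hat K\times P$ for all $t\ge t_0$ and all tables. One $t_0$ serves any compact set of initial states. We call $[t_0+nT,\,t_0+(n+1)T]$ the $n$th *epoch*, for $n\ge0$.

Let $r_i(t)=\max_{0\le t'\le t}z_i(t')$. The *cell* $[k,k+1)$ of station $i$ is *open* at time $t$ if $k\le r_i(t)$. Station $i$ is *replaying* when $p_i\ge2$ and $z_i<r_i$. An epoch is *stale* if some station replays for a total time of at least $\varepsilon$ during it. We will use the following consequences of (4d) and (5):

$$-\gamma\le\dot z_i\le\varepsilon^{-1},\qquad p_i\ge2\Rightarrow\dot z_i=\varepsilon^{-1},\qquad p_i\le2\Rightarrow e_i=0. \tag{9}$$

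**Step 3.** *For every table, at most $N\gamma t_0+cn/2$ of the first $n$ epochs are stale.*

*Proof.* The function $d_i=r_i-z_i$ is nonnegative and Lipschitz, and $d_i(0)=0$. Almost everywhere on $\{d_i=0\}$ we have $\dot d_i=0$. On $\{d_i>0\}$ the record $r_i$ is locally constant, so $\dot d_i=-\dot z_i$.

Therefore $\dot d_i\le\gamma$ almost everywhere, and $\dot d_i=-\varepsilon^{-1}$ during replay. Since $d_i(t)\ge0$, station $i$ replays for a total time of at most $\varepsilon\gamma t$ in $[0,t]$. The number of stale epochs among the first $n$ is thus at most $N\gamma(t_0+nT)$. Now use (8). ▼

**Step 4.** *Fix an epoch, and fix the entries of the cells that are open at its start. The next $\ell$ entries of each station can be chosen so that, whatever the later entries are, the epoch is stale or $(s,p)$ visits $W$ during it.*

*Proof.* By (9), only these cells can open during the epoch. Since $\beta$ is supported in $(0,1)$, an entry has no effect up to and including the instant at which its cell opens. We may therefore choose these finitely many entries in order of opening, using the trajectory so far. Entries of cells that never open are arbitrary.

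We proceed in stages, beginning at the start of the epoch with $J=\varnothing$. If a stage begins at time $t_1$, take the plan $v$ on $[0,\tau]$ that Step 1 assigns to $J$ and $s(t_1)\in\hat K$. A cell of station $i$ that opens at time $t\in(t_1,t_1+\tau]$ receives

- the entry $0$, if $i\notin J$;
- an entry $(1,\hat v)$ with $|\hat v-v_i(t-t_1)|\le\varepsilon$, if $i\in J$.

If the stage ends with $s\notin Q$ and with $p_j\ge4$ for some $j\notin J$, we add $j$ to $J$ and begin another stage. Otherwise we stop, and all cells that open later in the epoch receive the entry $0$. There are at most $N+1$ stages, of total duration at most $(N+1)T_0$.

Suppose that the resulting epoch is not stale. We show that it contains a visit to $W$.

*Old cells.* Let $t_1$ be any time in the epoch. During the rest of the epoch, station $i$ spends at most time $2\varepsilon$ with $p_i\ge2$ in cells that were already open at $t_1$. Indeed, the times with $z_i<r_i$ contribute less than $\varepsilon$. At the remaining times, $z_i=r_i\in[r_i(t_1),r_i(t_1)+1)$, and $\dot r_i=\varepsilon^{-1}$ at almost all of them. Since $r_i$ is nondecreasing, they contribute at most $\varepsilon$.

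*Stations outside $J$.* Consider a stage beginning at $t_1$. For $j\notin J$, all new entries vanish. By (9) and the bound on old cells, $\int|e_j|\,dt\le2R\varepsilon\le\eta/N$ over the stage.

*Stations in $J$.* Each $i\in J$ had $p_i\ge4$ when it was added. Since $\dot p_i\ge-\varepsilon p_i$, (6) gives $p_i\ge3$ throughout all later stages. Hence $\chi(p_i-1)=1$, and the pointer advances at speed $\varepsilon^{-1}$.

At most $T_0/\varepsilon+1$ cells open during the stage. In each, the pointer spends at most time $2\varepsilon^2$ where $\beta\ne1$. Together with the old cells, this excludes a set of times of measure at most $2\varepsilon(T_0+2)$. At all other times, $e_i$ equals an entry chosen at most time $\varepsilon$ earlier, so

$$|e_i(t)-e_i^v(t-t_1)|\le\varepsilon+\mu(\varepsilon).$$

By (7), station $i$ contributes at most $\eta/N$ to $\|e-e^v\|$.

*Outcome.* We have shown that $\|e-e^v\|\le\eta$ on each stage. By Step 1, a stage that does not end in $Q$ has $\int\sigma_j\,dt\ge\delta$ for some $j\notin J$. At the end of that stage, (4c) and (6) give

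$$p_j\ge-1+\varepsilon^{-1}\exp(-\varepsilon T_0)\,\delta\ge-1+\tfrac{21}{4}>4.$$

The procedure therefore stops only with $s\in Q$, and at least time $T_2$ then remains in the epoch. All later entries vanish, so the bound on old cells gives $\|e\|\le2NR\varepsilon\le\eta$ over the remaining time. Step 2(ii) yields a visit to $W$. ▼

**Step 5.** *The probability that $(s,p)$ has not visited $W$ by time $t_0+nT$ is at most $\exp(N\gamma t_0-cn/8)$.*

*Proof.* Let $\Gamma_n=1$ if the $n$th epoch is stale or contains a visit to $W$, and let $\Gamma_n=0$ otherwise.

Fix integers $k_1,\dots,k_N$, and consider the event that $\lfloor r_i(t_0+nT)\rfloor=k_i$ for all $i$. By uniqueness of solutions, this event depends only on the entries $\omega_{i,k}$ with $k\le k_i$. On the event, those entries determine the trajectory up to time $t_0+nT$, and hence $\Gamma_0,\dots,\Gamma_{n-1}$. The other entries are independent of them and agree with the choice in Step 4 with probability $c$. Summing over $k_1,\dots,k_N$ gives

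$$\mathbb P(\Gamma_n=1\mid\Gamma_0,\dots,\Gamma_{n-1})\ge c.$$

Write $\Sigma_n=\Gamma_0+\dots+\Gamma_{n-1}$. Since $1-\exp(-1)>5/8$, successive conditioning gives

$$\mathbb E\exp(-\Sigma_n)\le(1-5c/8)^n\le\exp(-5cn/8).$$

If $W$ has not been visited, then $\Sigma_n$ counts only stale epochs, so $\Sigma_n\le N\gamma t_0+cn/2$ by Step 3. Markov's inequality applied to $\exp(-\Sigma_n)$ proves the bound. ▼

**Step 6.** *Claims 2, 3, and 4 hold.*

*Proof.* Claim 2 follows from Steps 2 and 5.

Over a finite time, trajectories from a compact set use only finitely many entries. Hence the set of pairs (initial state, table) that lead to $W$ by a given time is open, with the product topology on tables, and Fubini's theorem applies.

For a compact set $C$, let $V_n$ be the volume of the initial states in $C$ that have not reached $W$ by time $t_0+nT$. Step 5 gives

$$\mathbb E\sum_{n\ge0}\exp(cn/16)\,V_n<\infty,$$

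so $V_n=O(\exp(-cn/16))$ almost surely. Exhausting the state space by countably many compact sets proves claim 4 with $\nu=c/(16T)$.

In particular, the basin almost surely has full measure. It is then open and dense, and hence residual. This proves claim 3. ∎

**Remark 2.** Step 3 is what reconciles search with stability. A station can replay only as much of its table as it has rewound. The rewinding rate $\gamma$ is chosen after the success probability $c$, which does not depend on it. Replay is therefore too rare to spoil all the favorable epochs.

The next result gives the sense in which (S) is the exact condition.

**Theorem 2** (Characterization). *For a plant (1) satisfying (B), the following are equivalent.*

*(a) Conditions (L) and (S) hold.*

*(b) There are orders $n_1,\dots,n_N$ such that every countable subset of $X\times\mathbb R^{n_1+\dots+n_N}$ lies in the basin of some almost global stabilizer of those orders.*

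*(c) For each $x_0\in X$, there is a local stabilizer, possibly depending on $x_0$, whose basin contains $(x_0,0)$.*

*Proof.* Claims 2 and 3 of Theorem 1 show that (a) implies (b), since countably many events of probability one have a common point. Clearly (b) implies (c), and (c) implies (L).

To deduce (S) from (c), fix $J$, $x_0$, and $O$. Let $x$ and $u$ be the plant state and input along a convergent closed-loop trajectory from $(x_0,0)$. Choose $\tau$ with $x(\tau)\in O$. Set the components of $u$ outside $J$ to zero, and let $\tilde x$ be the resulting trajectory from $x_0$.

If $h_j(\tilde x(t))\ne0$ for some $j\notin J$ and $t\le\tau$, we are done. Otherwise, consider the plant connected to the controllers outside $J$, with $(u_i)_{i\in J}$ as a prescribed signal. Both $(x,(\xi_j)_{j\notin J})$ and $(\tilde x,0)$ solve this system from the same initial state. By uniqueness, $\tilde x(\tau)=x(\tau)\in O$. ∎

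**Remark 3.** The existence of a single almost global stabilizer does not imply (S). For example, $\dot\theta=-\sin\theta$ on the circle needs no control, but nothing moves it from $\theta=\pi$. Statement (b) says more: no initial state is forced to be exceptional.

For cascades, (L) and (S) can be checked one subsystem at a time. We use a standard local result.

**Fact 1** ([26], [27]). *Suppose the origin is asymptotically stable for $\dot s=F(s,0)$, where $F$ is smooth. If $s(0)$ and $\sup_t|d(t)|$ are sufficiently small and $d(t)\to0$, then the solution of $\dot s=F(s,d(t))$ tends to the origin. Moreover, local asymptotic stability is preserved under cascade interconnection.*

**Corollary 1** (Upper Triangular System). *Suppose that the plant*

$$\dot x_i=f_i(x_i,\dots,x_N,u_i),\qquad y_i=h_i(x_i),$$

*on $X_1\times\dots\times X_N$ satisfies (B). Suppose that each unforced subsystem*

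$$\dot x_i=f_i(x_i,0_{i+1},\dots,0_N,u_i),\qquad y_i=h_i(x_i),$$

*satisfies (L) and (S) as a plant with one station. Then the full plant satisfies (L) and (S), and so has an almost global stabilizer.*

*Proof.* Fact 1 gives (L). To prove (S), fix $J$ and an initial state. We may assume that no $J$-input makes any $y_j$ with $j\notin J$ nonzero. We construct a $J$-input under which the state converges, choosing $u_N,\dots,u_1$ in turn.

Suppose that $u_{k+1},\dots,u_N$ have been chosen so that $d=(x_{k+1},\dots,x_N)$ tends to its origin. Let $x_k^0$ be the response of subsystem $k$ to $u_k=0$. By (B), there are times $t_n\to\infty$ with $x_k^0(t_n)\to\bar x$. Let $O$ be an open neighborhood of $0_k$ so small that Fact 1 applies to the $k$th local loop from $O\times\{0\}$.

Some input $v$ on an interval $[0,\tau]$ steers the unforced subsystem from $\bar x$ into $O$, with $v=0$ if $k\notin J$. For $k\in J$, this is the controllability case of (S). For $k\notin J$, we have $h_k(x_k^0)\equiv0$. Passing to the limit in $x_k^0(t_n+\cdot)$ shows that the unforced zero-input trajectory from $\bar x$ has zero output, so the detectability case applies.

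Use $u_k=0$ until $t_n$, then $v$, and then the input generated by the local stabilizer started at zero. For large $n$, we have $x_k(t_n+\tau)\in O$, and $d$ is small from then on. Fact 1 gives $x_k\to0_k$. If $k\notin J$, this input is identically zero, because $(x_k^0,0)$ already solves the local loop driven by $d$. ∎

## III. Hypotheses of the Main Results

Each hypothesis can be checked without constructing a global feedback or analyzing a chain recurrent set.

### A. Signaling and Steering

**Proposition 1.** *Either of the following implies (S).*

1. *The stations can jointly steer every state arbitrarily close to $0_X$. In addition, for each $j$, every zero-input trajectory with $y_j\equiv0$ comes arbitrarily close to $0_X$.*
2. *The plant is a network $\dot x_i=f_i(x_1,\dots,x_N,u_i)$ in which $y_i$ vanishes only when $x_i=0_i$. In addition, for each nonempty $J$, the subnetwork obtained by substituting $x_j=0_j$ for $j\notin J$ can be steered from every state arbitrarily close to its origin.*

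*Here the plant is assumed to be forward complete, as in (B).*

*Proof.* In the first case, use joint steering when $J$ contains every station, and use the zero input otherwise.

In the second case, apply the subnetwork's steering input to the full plant. Either some $x_j$ with $j\notin J$ differs from $0_j$ at some time, which makes $y_j$ nonzero, or the plant follows the subnetwork's trajectory. For $J=\varnothing$, take $\tau=0$. ∎

Neither case asks the interconnection to be acyclic or weak.

### B. Local Stabilizability and Boundedness

Let $\dot x=Ax+\sum_iB_iu_i$, $y_i=C_ix$ be the linearization of (1) at the target. A *fixed mode* is a number that is an eigenvalue of $A+\sum_iB_iK_iC_i$ for all real matrices $K_i$.

**Fact 2** (Wang and Davison [13]). *The linearization can be exponentially stabilized by linear, time-invariant, decentralized dynamic output feedback if and only if every fixed mode has negative real part.*

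After a cutoff, such a controller is a local exponential stabilizer of (1). The fixed mode condition therefore implies (L).

Condition (B) holds whenever $X$ is compact. It also holds if there is a smooth proper function $H\ge0$ with $\dot H\le-c_1H+c_2$ for all admissible inputs, where $c_1>0$. The total energy, shifted to be nonnegative, is such a function for a mechanical system with compact configuration space, strict Rayleigh dissipation, and bounded applied forces.

## IV. Application of the Results

We return to (2). A *root* is an agent that can be reached from every agent by following sensing edges $i\to j$, $j\in\mathcal N_i$.

The dynamics and outputs are invariant under simultaneous left translation. They therefore define a plant (1) on the compact manifold $X=G^N/G\cong G^{N-1}$, whose target is the synchronized configuration.

**Corollary 2** (Synchronization). *This plant has an almost global stabilizer if and only if the sensing graph has a root. In that case, two controller states per agent suffice, and the origin can be made locally exponentially stable.*

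*Proof.* Suppose there is a root. Condition (B) holds by compactness.

For (L), let $\Pi$ be a linear projection from the space of matrices onto $\mathfrak g$. Near the target, take

$$u_i=\sum_{j\in\mathcal N_i}\Pi\big(g_i^{-1}g_j-I\big).$$

The linearization is $-\mathcal L\otimes I$ on $\mathfrak g^N$ modulo the diagonal, where $\mathcal L$ is the graph Laplacian. For a graph with a root, zero is a simple eigenvalue of $\mathcal L$, and all other eigenvalues have positive real part [28]. After a cutoff, this law is a local exponential stabilizer of order zero.

For (S), fix $J$ and an initial state. We may assume that $y_j=0$ initially for all $j\notin J$. If some $j\notin J$ senses some $i\in J$, moving agent $i$ alone makes $y_j$ nonzero. Otherwise, every sensing path that starts outside $J$ stays outside $J$, and agents agree along it. Every agent outside $J$ then agrees with the root. Since $G$ is connected, the agents in $J$ can move to the root's value. Theorem 1 now applies.

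If there is no root, the graph has two distinct strongly connected components with no outgoing edges. Start each in agreement, with controllers at rest, at two distinct but arbitrarily close elements of $G$. Neither component ever moves, so even a local stabilizer cannot exist. ∎

## V. Discussion

The theorem of [1] analyzes a given closed loop, so it must restrict the dynamics of that loop. Theorem 1 designs the closed loop, and its hypotheses are of a different kind. It allows arbitrary interconnections and arbitrary recurrence in the plant. In exchange, (B) asks for boundedness under all admissible inputs, whereas [1] needs it only along the trajectories of the cascade.

Some additional controller state is unavoidable in general. Consider the plant on the circle

$$\dot\theta=-\sin2\theta+u,\qquad y=1-\cos3\theta,\qquad |u|\le2.$$

It is controllable, its only trajectory with zero input and zero output is $\theta\equiv0$, and $u=0$ is a local stabilizer. Theorem 1 therefore applies. However, every static controller applies $u=0$ at $\theta=2\pi/3$ and $\theta=4\pi/3$, where the drift points into the arc $[2\pi/3,4\pi/3]$. That arc is then forward invariant, so no static controller is almost global. We do not know whether one additional state per station always suffices.

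Theorem 1 is an existence result. Apart from the local stabilizer and the input sets, the construction depends on the plant only through $\varepsilon$ and $\gamma$, but the constants in (8) are far too conservative for tuning. The table is infinite, the stations use different entries, and the null set of unsuitable tables may depend on the plant. We do not claim that a fixed table tolerates every small model error, or that the pointers remain bounded along the exceptional trajectories.

## VI. Conclusion

For an ultimately bounded plant in which every group of stations can signal or steer, any decentralized local stabilizer extends to a smooth, time-invariant, almost global one with two additional states per station. Together with local stabilizability, the condition characterizes those ultimately bounded plants for which almost global stabilization is possible and no initial state is forced to be exceptional. The result covers single-station output feedback, cascades, and networks with cycles, including synchronization on compact connected Lie groups over all rooted directed graphs.
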